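# Nearly Tight Bounds for Learning Formulas in Finite Variable First-Order Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding, in a given regular tree grammar of $k$-variable first-order formulas, a sentence that separates $m$ labeled structures with at most $n$ elements each. Krogmeier and Madhusudan solved it in time $2^{\mathrm{poly}(mn^k)}$ times the size of the grammar. We first treat grammars whose atomic formulas are terminal symbols. Up to factors polynomial in $mn^k$ and the input length, we give a deterministic algorithm that takes time at most $3^{mn^k}$, and time $2^{mn^k}$ when $mn^{k-1}\le 2^{n/2}$. The base $2$ is optimal: unconditionally for writing down a separator as a DAG, and under the Strong Exponential Time Hypothesis for deciding whether one exists. Up to the same factors, the worst-case height of a shallowest separator is $(2^{n^{k-1}}-1)^m$. For $k\ge2$, deciding existence unconditionally requires time $2^{\Omega(mn^{k-1})}$, and it is 2EXPTIME-complete when $k$ is part of the input. For grammars that also generate terms, with bounded arities and $n\ge3$, the complexity is $2^{\Theta(mn^k\log n)}$. The lower bounds let the signature grow with the input; for $k\ge2$ and $m\le 2^{n(n-1)/2}$, a fixed signature suffices.

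## 1 Introduction

A logical formula learned from examples can be read, checked, and reused. In *exact* learning we receive positive and negative finite structures and look for a sentence, called a *separator*, that classifies all of them correctly. A grammar given with the examples says which sentences are acceptable. *Realizability* asks whether the grammar contains a separator, and *synthesis* asks for one.

Krogmeier and Madhusudan [16] showed that both problems are solvable for $\mathsf{FO}(k)$, first-order logic with $k$ reusable variables. For $m$ structures of size at most $n$ and a grammar $G$, their tree automata give time $2^{\mathrm{poly}(mn^k)}|G|$. They proved EXPTIME-hardness for fixed $k>4$. They asked whether the doubly exponential dependence on $k$ is necessary, and whether the dependence on $m$ can be made polynomial.

We give a faster algorithm, prove that its base is optimal, and answer both questions. Three quantities govern the problem:

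$$N=mn^k,\qquad M=mn^{k-1},\qquad H=\bigl(2^{n^{k-1}}-1\bigr)^m .$$

We write $\mathrm{poly}$ for a polynomial in $N$ and the input length whose degree is an absolute constant. Until §7 we consider *formula grammars*, in which atomic formulas are terminal symbols. This is the setting of the main construction in [16, §5.1].

*An Algorithm with Optimal Base.* The truth table of a formula on the examples has $N$ bits, and combining truth tables in pairs solves the problem in time $4^N\,\mathrm{poly}$. We solve realizability and synthesis in time

$$(1+2^{n/2})^{2M}\,\mathrm{poly}.$$

This is at most $3^N\,\mathrm{poly}$, and it is $2^{(1+o(1))N}\,\mathrm{poly}$ as $n\to\infty$, uniformly in $m$ and $k$. It is $2^N\,\mathrm{poly}$ when $M\le2^{n/2}$, which holds for large $n$ if $k$ is fixed and $m$ is polynomial in $n$. Conversely, a grammar of size $N^{O(1)}$ can force every separator to have $2^N/(N+1)$ distinct subformulas. Under the Strong Exponential Time Hypothesis (SETH), the base $2$ cannot be lowered for realizability either.

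*The Height of Separators.* A pumping argument on truth tables gives separators of height $2^N\,\mathrm{poly}$. We improve this to $H\cdot\mathrm{poly}$, which removes a factor of $n$ from the exponent, and we show that height $H$ can be necessary. The reason also underlies the algorithm. Reading a formula from the root, Boolean connectives only shrink the set of assignments that still matter. Quantifiers can move that set, but only $M$ bits pass through a quantifier.

*Dependence on $k$ and $m$.* For $k\ge2$ we prove an unconditional time lower bound of $2^{\varepsilon M}$, with an absolute constant $\varepsilon>0$. It holds over a growing unary signature for every $m$, and over digraphs for $m\le2^{n(n-1)/2}$. Improving the order of this exponent would separate P from PSPACE. With $k$ in the input, realizability is 2EXPTIME-complete on one fixed two-vertex digraph. With the signature in the input, it is EXPTIME-complete for $n=k=2$, which rules out a polynomial dependence on $m$.

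*Terms.* The full logic of [16] also lets grammars generate terms, using function symbols and if-then-else. For bounded arities and $n\ge3$, we show that the complexity is then $2^{\Theta(N\log n)}$. So the faster algorithm cannot be extended to all such grammars.

## 2 Examples

### 2.1 Example 1: Connectives Shrink Obligations

Take one positive structure with unary relations $P,Q,R$, and the grammar

$$S\to\forall x.\,X,\qquad X\to R(x)\ \mid\ P(x)\vee X\ \mid\ Q(x)\wedge X .$$

While expanding $X$, keep the set $U$ of elements at which the unfinished part must be true. At first $U$ is the whole domain. The second production for $X$ deletes the elements of $P$ from $U$. The third checks $U\subseteq Q$ and leaves $U$ unchanged. Since $U$ never grows, a long derivation repeats an obligation and can be shortened.

### 2.2 Example 2: Quantifiers Move Obligations

Take directed cycles of distinct prime lengths as positive examples, each with one marked vertex. With two variables, a grammar can generate, for every $t\ge1$, the sentence "every walk of length $t$ from a marked vertex ends at a marked vertex". The obligation consists of one vertex in each cycle, and each quantifier advances it along an edge. The least suitable $t$ is the product of the primes. This familiar example visits at most $n^m$ obligations. In §6.3 we make a grammar visit $H$ of them.

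## 3 Background

### 3.1 Logic and Grammars

We write $[n]=\{0,\dots,n-1\}$ and take logarithms to base $2$. Structures are finite, nonempty, and given by explicit domains and tables. Formulas of $\mathsf{FO}(k)$ are built from atoms with $\wedge,\vee,\neg,\exists,\forall$, using the variables $x_1,\dots,x_k$.

A *formula grammar* is a regular tree grammar over these connectives and quantifiers in which atoms are nullary symbols. An atom may contain equality, constants, and function symbols, but no nonterminal. The *height* and *size* of a formula refer to its syntax tree, where an atom has height $1$. Synthesized formulas are output as DAGs, so repeated subformulas may be shared.

### 3.2 Machines

Algorithms run on a deterministic random access machine with logarithmic cost. A one-tape Turing machine simulates such an algorithm with polynomial overhead of absolute degree [9].

Our alternating Turing machines have a read-only input tape and a binary work tape that initially contains zeros. A configuration is accepting if it has a finite accepting computation tree; a universal configuration without successors accepts. We use the theorem of Chandra, Kozen, and Stockmeyer [8] that alternating space $O(s)$ equals deterministic time $2^{O(s)}$ when $s$ is at least logarithmic.

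SETH [15] implies that, for every $\delta>0$, satisfiability of CNF formulas with $v$ variables cannot be decided in time $2^{(1-\delta)v}$ times a polynomial in their length.

## 4 Realizability and Synthesis Problems

> **Problem: $\mathsf{FO}(k)$-separator realizability and synthesis [16].**
>
> *Input:* Structures $A_0,\dots,A_{m-1}$ over a common signature, each labeled positive or negative, and a grammar $G$ over $x_1,\dots,x_k$.
>
> *Output:* A sentence of $L(G)$ that holds in exactly the positively labeled structures, or "No" if there is none. Realizability asks only which case applies.

We assume $m,k\ge1$, with $k$ written in unary. We let $n$ be the maximum of $2$ and the largest domain size. The signature is part of the input unless we fix it. Table 1 collects the bounds.

**Table 1.** All rows but the last concern formula grammars. The lower bounds hold for $k\ge2$, with grammars of size $N^{O(1)}$, on the samples of §6.1 (expanded by finitely many symbols in the last row).

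| Measure | Upper bound | Lower bound |
|---|---|---|
| Synthesis time, DAG output | $(1+2^{n/2})^{2M}\,\mathrm{poly}$ | $2^N/(N+1)$ |
| Realizability time | $(1+2^{n/2})^{2M}\,\mathrm{poly}$ | $2^{\varepsilon M}$; not $2^{(1-\delta)N}\,\mathrm{poly}$ under SETH |
| Realizability space | $2^M\,\mathrm{poly}$ | |
| Least separator height | $H\cdot\mathrm{poly}$ | $H$ |
| Least separator size | $2^{H\cdot\mathrm{poly}}$ | $2^{H-1}$ |
| Time with terms, bounded arity, $n\ge3$ | $2^{O(N\log n)}\,\mathrm{poly}$ | $2^{\varepsilon N\log n}$ |

## 5 Solving Realizability and Synthesis for Formula Grammars

We describe a top-down automaton whose states are the obligations of §2, and use it to bound the height of separators. We then check its emptiness while keeping permanent records only at quantifiers.

### 5.1 An Automaton of Goals

*Normal form.* Split the productions of $G$ until each has one of the forms

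$$X\to\alpha,\qquad X\to Y,\qquad X\to\neg Y,\qquad X\to Y\circ Z,\qquad X\to Qx_i.\,Y,$$

where $\alpha$ is an atom, $\circ\in\{\wedge,\vee\}$, and $Q\in\{\exists,\forall\}$. Annotate every nonterminal with a *sign*, which flips under negation, and with the set of variables bound above it. The start symbol $S$ has sign $+$ and no bound variables. Keep an atomic production only if all its variables are bound.

The resulting grammar generates exactly the sentences of $L(G)$. Let $g$ count its nonterminals and productions. Since $2^k\le N$, we have $g=O(N|G|)$.

*Cells and lines.* Fix a surjection from $[n]$ onto each domain. The set of *cells* is $C=[m]\times[n]^k$, so $|C|=N$. The cell $(j,a_1,\dots,a_k)$ stands for $A_j$ with each $x_i$ assigned the image of $a_i$.

A cell is *positive for $X$* if the label of its structure agrees with the sign of $X$, and *negative for $X$* otherwise. A derivation from $X$ is *correct* at a positive cell if its formula is true there, and at a negative cell if its formula is false there.

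For a production $p=(X\to Y\circ Z)$, let $D_p$ consist of the cells positive for $X$ if $\circ=\vee$, and of the cells negative for $X$ if $\circ=\wedge$.

For a production $p=(X\to Qx_i.\,Y)$, a *$p$-line* is a set of $n$ cells that differ only in the coordinate of $x_i$. There are $M$ such lines. A line is *existential* if $Q=\exists$ and its cells are positive for $X$, or if $Q=\forall$ and they are negative. Otherwise it is *universal*. Let $\Lambda_p(U)$ be the set of $p$-lines that meet $U\subseteq C$. A *witness set* for a set $\Lambda$ of $p$-lines consists of all cells of each universal line in $\Lambda$ and one cell of each existential line in $\Lambda$.

*States.* A *goal* is a pair $(X,U)$ with $U\subseteq C$. A derivation from $X$ *achieves* it if it is correct at every cell of $U$.

*Initial state.* The initial goal is $(S,C)$. The derivations that achieve it are exactly those of separators.

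*Transitions.* Each production $p$ of $X$ allows the following *steps* from $(X,U)$.

- If $p=(X\to\alpha)$, there is a step without subgoals, provided $\alpha$ is correct on $U$.
- If $p=(X\to Y)$ or $p=(X\to\neg Y)$, there is a step to $(Y,U)$.
- If $p=(X\to Y\circ Z)$, there is a step to the two subgoals $(Y,U_1)$ and $(Z,U_2)$ whenever $U_1\cup U_2=U$ and $U_1\cap U_2=U\setminus D_p$.
- If $p=(X\to Qx_i.\,Y)$, there is a step to $(Y,W)$ for each witness set $W$ for $\Lambda_p(U)$.

**Lemma 1.** *A derivation beginning with $p$ achieves $(X,U)$ if and only if its immediate subderivations achieve the subgoals of some $p$-step from $(X,U)$. If $p$ is a quantifier production, this depends on $U$ only through $\Lambda_p(U)$.*

*Proof.* The atomic case and the cases $X\to Y$ and $X\to\neg Y$ follow from the definitions.

For a binary production, the derivation is correct at a cell of $D_p$ exactly when at least one subderivation is. At any other cell it is correct exactly when both are. This proves one direction. For the other, let $V$ be the set of cells where the left subderivation is correct. Take $U_1=U\cap V$ and $U_2=(U\setminus D_p)\cup(U\setminus V)$.

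For a quantifier production, the formula has a constant truth value along each $p$-line. It is correct on an existential line exactly when the subderivation is correct at some cell of the line. It is correct on a universal line exactly when the subderivation is correct at all of them. ∎

### 5.2 The Height of Separators

A step without a quantifier replaces $U$ by subsets of $U$. A quantifier step uses only $\Lambda_p(U)$. These two facts give the following bound.

**Theorem 2.** *If a formula grammar contains a separator, then it contains one of height at most*

$$g(N+1)\bigl((m+1)gH+1\bigr)=H\cdot\mathrm{poly},$$

*and hence of size $2^{H\cdot\mathrm{poly}}$.*

*Proof.* The *rank* of an achievable goal is the least height of a derivation achieving it. Consider a goal of rank $t\ge2$ and such a derivation of height $t$. Lemma 1 gives a step, using the first production of this derivation, whose subgoals have rank at most $t-1$. One of them has rank exactly $t-1$, since otherwise Lemma 1 would give a lower derivation.

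Let $r$ be the rank of $(S,C)$. Repeating this choice gives goals $(X_t,U_t)$ of rank $t$, for $t=r,\dots,1$. Let $p_t$ be the first production of the chosen derivation for $(X_t,U_t)$.

Suppose that $p_t=p_{t'}=p$ is a quantifier production and $\Lambda_p(U_t)=\Lambda_p(U_{t'})$. By Lemma 1, each of the two chosen derivations achieves both goals, so $t=t'$. Hence the quantifier steps in the sequence have distinct pairs $(p_t,\Lambda_{p_t}(U_t))$.

The set of structures that $U_t$ meets never grows along the sequence, so it takes at most $m+1$ values. When it equals $J$, the set $\Lambda_p(U_t)$ selects a nonempty set of lines in each structure of $J$ and no other line. There are $(2^{n^{k-1}}-1)^{|J|}\le H$ such selections. So the sequence has at most $(m+1)gH$ quantifier steps.

Cut the sequence at these steps. Within each piece the sets $U_t$ form a descending chain, so they take at most $N+1$ values. The goals are distinct, so each piece contains at most $g(N+1)$ of them. ∎

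### 5.3 A Table for the Quantifiers

An *entry* is a pair $(p,\Lambda)$, where $p=(X\to Qx_i.\,Y)$ and $\Lambda$ is a set of $p$-lines. Its *level* is $|\Lambda|$. It is *valid* if some derivation beginning with $p$ is correct on every line of $\Lambda$.

Let $T$ be a set of entries. The *$T$-provable* goals are defined inductively. A goal $(X,U)$ is $T$-provable if either

1. $(p,\Lambda_p(U))\in T$ for some quantifier production $p$ of $X$, or
2. some step from $(X,U)$ without a quantifier has only $T$-provable subgoals.

An entry $(p,\Lambda)$ as above *follows from $T$* if $(Y,W)$ is $T$-provable for some witness set $W$ for $\Lambda$.

**Lemma 3.**

1. *If all entries of $T$ are valid, then every $T$-provable goal is achievable, and every entry that follows from $T$ is valid.*
2. *If $T$ contains every entry that follows from it, then every achievable goal is $T$-provable.*
3. *Every $T$-provable goal has a proof of height at most $g(N+1)$.*

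*Proof.* For (1), use Lemma 1 and induction on the proof. For the claim about entries, apply Lemma 1 with $U=\bigcup\Lambda$.

For (2), use induction on a derivation achieving $(X,U)$. By Lemma 1 and the induction hypothesis, some step from $(X,U)$ has $T$-provable subgoals. If its production $p$ is a quantifier production, then $(p,\Lambda_p(U))$ follows from $T$ and so belongs to $T$. Otherwise the second rule applies.

For (3), take a proof with the fewest nodes. No goal repeats along a branch, and the sets along a branch form a descending chain. ∎

### 5.4 Proving Goals by Convolution

Binary steps can be taken for all sets at once by fast subset convolution [6]. For synthesis we also need to know how each set was split. The next lemma adapts the witness-finding method of Alon and Naor [3] and is proved in Appendix A.

**Lemma 4.** *Let $\mathcal F,\mathcal F'$ be families of subsets of a $w$-element set. In deterministic time $2^w(w+1)^{O(1)}$ one can list all sets that are disjoint unions of a member of $\mathcal F$ and a member of $\mathcal F'$, with one such decomposition for each.*

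**Lemma 5.** *Given $T$ as an array, one can decide whether $(Y,W)$ is $T$-provable in time $2^{|W|}\,\mathrm{poly}$. If it is, one obtains a proof as a DAG within the same time.*

*Proof.* Only goals $(X,U)$ with $U\subseteq W$ can occur in a proof. For $t=1,\dots,g(N+1)$, we compute those that have a proof of height at most $t$. By Lemma 3 this finds all provable ones. Table lookups, atomic steps, and unary steps cost $\mathrm{poly}$ per goal.

Consider $p=(X\to X_1\circ X_2)$ and a set $O\subseteq W\setminus D_p$. For $i=1,2$, let $\mathcal F_i$ contain those $V\subseteq W\cap D_p$ for which $(X_i,O\cup V)$ was proved in an earlier round. For $V\subseteq W\cap D_p$, a $p$-step proves $(X,O\cup V)$ exactly when $V$ is a disjoint union of members of $\mathcal F_1$ and $\mathcal F_2$. Applying Lemma 4 for every $O$ takes total time

$$2^{|W\setminus D_p|}\,2^{|W\cap D_p|}\,\mathrm{poly}=2^{|W|}\,\mathrm{poly}.$$

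When a goal is first proved, create a node that points to its subgoals or to its table entry. ∎

### 5.5 Decision Procedure

Recomputing every goal after each addition to $T$ would cost $2^{N+M}\,\mathrm{poly}$. We do better because the expensive entries are those of high level, and there are few of them. The procedure examines an entry only when no entry of lower level can be added.

> 1. Set $T:=\varnothing$ and $s:=0$.
> 2. While $s\le M$, scan the entries of level $s$ outside $T$. If one follows from $T$, add it and set $s:=0$. Otherwise set $s:=s+1$.
> 3. Answer "realizable" if and only if $(S,C)$ is $T$-provable.

**Theorem 6.** *For formula grammars, $\mathsf{FO}(k)$-separator realizability and synthesis can be solved in deterministic time $(1+2^{n/2})^{2M}\,\mathrm{poly}$. This is at most $3^N\,\mathrm{poly}$, and it is $2^N\,\mathrm{poly}$ if $M\le2^{n/2}$.*

*Proof.* By Lemma 3(1), all added entries are valid. When the loop ends, every level has been scanned since the last addition, so $T$ contains every entry that follows from it. The answer is therefore correct by Lemma 3.

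For synthesis, store with each entry a node labeled by its production and pointing to the proof from Lemma 5. The proof of $(S,C)$, together with the stored proofs, is then a DAG for a derivation of a separator.

We now bound the time. An entry of level $s$ with $e$ existential lines has $n^e$ witness sets, each of size $e+n(s-e)$. Since $2n\le2^n$, Lemma 5 tests the entry in time

$$(2n)^e\,2^{n(s-e)}\,\mathrm{poly}\le2^{ns}\,\mathrm{poly}.$$

One scan of level $s$ thus costs $\binom Ms2^{ns}\,\mathrm{poly}$.

After a scan of level $s$ begins, the procedure returns to that level only if it adds an entry of level at least $s$. So level $s$ is scanned at most $1+g\sum_{t\ge s}\binom Mt$ times. Up to a factor $\mathrm{poly}$, the loop costs

$$\sum_{s\le t}\binom Ms\binom Mt2^{ns}\ \le\ \sum_{s,t}\binom Ms\binom Mt2^{n(s+t)/2}\ =\ (1+2^{n/2})^{2M}.$$

The final test costs $2^N\,\mathrm{poly}$, which is no larger. Finally, $1+2^{n/2}\le3^{n/2}$ for $n\ge2$, and

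$$(1+2^{n/2})^{2M}=2^N(1+2^{-n/2})^{2M}\le2^N\exp\bigl(2M\,2^{-n/2}\bigr).\qquad∎$$

The same table gives a procedure that uses much less space.

**Theorem 7.** *For formula grammars, realizability can be decided in space $2^M\,\mathrm{poly}$. If $\mathrm P=\mathrm{PSPACE}$, it can be decided in time $2^{O(M)}\,\mathrm{poly}$.*

*Proof.* The table has at most $g2^M$ bits. By Lemma 3(3), depth-first search decides in space $\mathrm{poly}$ whether a goal is $T$-provable, and whether an entry follows from $T$. This gives the space bound.

These two questions belong to PSPACE when their input includes the instance, the table, and $N$ in unary. The procedure asks $2^{O(M)}\,\mathrm{poly}$ of them, each of length $2^M\,\mathrm{poly}$. This gives the second claim. ∎

## 6 Lower Bounds

### 6.1 Standard Samples

All reductions use $m$ positive structures with domain $[n]$. We need formulas $\nu_a(x_i)$ that say $x_i=a$, and sentences $\mu_j$ that hold in $A_j$ and in no other structure of the sample. We call the following two families the *standard samples*.

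*Colored samples* exist for all $m,k\ge1$ and $n\ge2$. They have $\lceil\log n\rceil+\lceil\log m\rceil$ unary predicates. At the element $a$ of $A_j$, these spell out $a$ and $j$ in binary. The formulas $\nu_a$ and $\mu_j$ read these codes.

*Graph samples* exist for $k,n\ge2$ and $m\le2^{n(n-1)/2}$. They have one binary relation $E$. The digraph $A_j$ contains the loop $(0,0)$, the edges $(a,a+1)$, and the $j$th subset of the backward pairs $\{(a,b):b<a\}$. Alternating two variables, define

$$\lambda_0(x)=E(x,x),\qquad\lambda_{a+1}(x)=\exists y.\,\bigl(E(y,x)\wedge\lambda_a(y)\bigr).$$

By induction, $\lambda_a$ defines $\{0,\dots,a\}$. Put $\nu_0=\lambda_0$ and $\nu_a=\lambda_a\wedge\neg\lambda_{a-1}$ for $a\ge1$. The sentence $\mu_j$ asserts or denies $\exists x\exists y.\,(\nu_a(x)\wedge\nu_b(y)\wedge E(x,y))$ for each backward pair.

In either family, each $D\subseteq C$ is defined by the formula

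$$\theta_D=\bigvee_{(j,\bar a)\in D}\Bigl(\mu_j\wedge\bigwedge_i\nu_{a_i}(x_i)\Bigr),$$

where the empty disjunction is $\mu_0\wedge\neg\mu_0$. It can be computed in time $N^{O(1)}$. We write $\theta_c$ for $\theta_{\{c\}}$.

A formula *covers* a set if it is true at every member. A nonterminal covers a set if one of its formulas does.

### 6.2 The Base 2 Is Optimal

**Theorem 8.** *For every standard sample there is a realizable formula grammar of size $N^{O(1)}$ in which every separator has at least $2^N/(N+1)$ pairwise inequivalent subformulas.*

*Proof.* List the cells as $c_0,\dots,c_{N-1}$ and put $h=\lfloor N/2\rfloor$. Use the productions

$$\begin{aligned}
S&\to\forall x_1\cdots\forall x_k.\,X_{0,0},\\
X_{i,t}&\to X_{i+1,t+1}\wedge(\theta_{c_i}\vee X_{i+1,t})&&(0\le t\le i<N),\\
X_{N,h}&\to Y_h,\qquad X_{N,t}\to\theta_C&&(t\ne h),\\
Y_0&\to\theta_\varnothing,\qquad Y_t\to\theta_c\vee Y_{t-1}&&(c\in C,\ 1\le t\le h).
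\end{aligned}$$

Every formula of $Y_t$ is true at no more than $t$ cells, and $Y_t$ covers every set of at most $t$ cells.

Expanding $X_{0,0}$ for $N$ levels leaves one occurrence of $X_{N,|U|}$ for each $U\subseteq C$. Here $c_i\in U$ records that the left branch was taken at level $i$. If that occurrence derives $\psi_U$, then by distributivity the whole formula is equivalent on the sample to

$$\bigwedge_{U\subseteq C}\bigl(\theta_{C\setminus U}\vee\psi_U\bigr).$$

So we obtain a separator exactly when $\psi_U$ covers $U$ for every $U$ of size $h$. This can be arranged. In every separator, each such $\psi_U$ is true exactly on $U$. There are $\binom Nh\ge2^N/(N+1)$ of these sets. ∎

**Theorem 9.** *Assume SETH, and fix $k\ge2$ and $\delta>0$. Realizability for formula grammars cannot be decided in time $2^{(1-\delta)n^k}\,\mathrm{poly}$, even when the sample is a single digraph.*

*Proof.* Let $K$ be a Boolean circuit with $v$ inputs. Take the graph sample with $m=1$ and the least $n\ge2$ for which $2^N/(N+1)\ge2^v$. Then $N=(1+o(1))v$.

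Build a circuit $K'$ that reads an $h$-element set $U\subseteq C$, computes its lexicographic rank among all such sets, and applies $K$ to the $v$ lowest bits of the rank. This takes polynomial time. Since $\binom Nh\ge2^v$, the circuit $K'$ accepts every $h$-element set exactly when $K$ is a tautology. By doubling the gates, we may assume that negations occur only at inputs.

Introduce a nonterminal $Z_\gamma$ for each gate $\gamma$ of $K'$:

| Gate $\gamma$ | Productions |
|---|---|
| input "$c\notin U$" | $Z_\gamma\to\neg\theta_c$ |
| input "$c\in U$" | $Z_\gamma\to\theta_c\vee Y_{h-1}$ |
| $\alpha$ AND $\beta$ | $Z_\gamma\to Z_\alpha\wedge Z_\beta$ |
| $\alpha$ OR $\beta$ | $Z_\gamma\to Z_\alpha$ and $Z_\gamma\to Z_\beta$ |

For $|U|=h$, induction on gates shows that $Z_\gamma$ covers $U$ exactly when $\gamma$ is true on $U$. The second row works because $|U\setminus\{c\}|\le h-1$ exactly when $c\in U$.

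In the grammar of Theorem 8, replace $X_{N,h}\to Y_h$ by $X_{N,h}\to Z_{\mathrm{out}}$. The result is realizable exactly when $K$ is a tautology. Taking $K$ to be the negation of a CNF formula, an algorithm with the stated running time would refute SETH. ∎

### 6.3 Programming with Quantifiers

Let $k\ge2$ and write $y$ for $x_k$. A *slot* is a member of $[m]\times[n]^{k-1}$, that is, a structure with values for $x_1,\dots,x_{k-1}$. A *slot formula* is one in which $y$ is not free; it has a truth value at each slot. As before, each set $U$ of slots is defined by a slot formula $\eta_U$ of size $N^{O(1)}$.

An *instruction* is a context $I[\cdot]$ with one hole that maps slot formulas to slot formulas, together with a partial map $U\mapsto I(U)$ on sets of slots. We require that, for every slot formula $\varphi$,

$$I[\varphi]\text{ covers }U\iff I(U)\text{ is defined and }\varphi\text{ covers }I(U).$$

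The context $I[J[\cdot]]$ is again an instruction, which applies $I$ and then $J$.

**Lemma 10.** *On a standard sample with $k\ge2$, the following instructions can be constructed in time $N^{O(1)}$, for distinct slots $s,t$ of the same structure.*

- *$\mathsf{empty}(s)$ is defined exactly when $s\notin U$, and leaves $U$ unchanged.*
- *$\mathsf{drop}(s)$ removes $s$ from $U$.*
- *$\mathsf{swap}(s,t)$ applies the transposition of $s$ and $t$ to $U$.*
- *$\mathsf{copy}(s,t)$ adds $t$ to $U$ if $s\in U$, and otherwise does nothing.*

*Proof.* The first two are $\neg\eta_{\{s\}}\wedge[\cdot]$ and $\eta_{\{s\}}\vee[\cdot]$.

Fix $i<k$. Let $R$ be a relation on slots such that related slots agree outside the coordinate of $x_i$. View a cell as a slot together with a value for $y$. Let $D$ contain the cells $(s,b)$ with $R(s,s[x_i:=b])$, and let $\Delta$ contain the cells with $x_i=y$. The formula

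$$\forall y.\,\bigl(\neg\theta_D\vee\forall x_i.\,(\neg\theta_\Delta\vee\varphi)\bigr)\tag{1}$$

holds at $s$ exactly when the slot formula $\varphi$ holds at every $R$-successor of $s$. So (1) is an instruction that maps $U$ to its image under $R$.

Call two slots *adjacent* if they differ only in the value of one variable. Then (1) gives $\mathsf{swap}$ and $\mathsf{copy}$ for adjacent slots. Any two slots of one structure are joined by a path of at most $k-1$ adjacencies, so their transposition is a product of fewer than $2k$ adjacent transpositions. For nonadjacent $s,t$, choose $t'$ adjacent to $s$. Then $\mathsf{copy}(s,t)$ is the sequence $\mathsf{swap}(t,t')$, $\mathsf{copy}(s,t')$, $\mathsf{swap}(t,t')$. ∎

**Theorem 11.** *For every standard sample with $k\ge2$ there is a realizable formula grammar of size $N^{O(1)}$ in which every separator has height at least $H$ and size at least $2^{H-1}$.*

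*Proof.* Put $L=n^{k-1}$ and $B=2^L-1$. Number the slots of $A_j$ as $s_{j,0},\dots,s_{j,L-1}$. For a set $U$ of slots, let $d_j=\sum_{s_{j,i}\in U}2^i$. Call $U$ *proper* if every $d_j$ is positive, and in that case define

$$\mathrm{num}(U)=\sum_{j\in[m]}(d_j-1)B^j .$$

For $1\le i<L$, consider the following instructions.

- $\mathsf{borrow}(j,i)$ checks that $s_{j,0},\dots,s_{j,i-1}$ are empty, copies $s_{j,i}$ to each of them, and drops $s_{j,i}$.
- $\mathsf{shift}(j,i)$ copies $s_{j,0}$ to $s_{j,i}$ and drops $s_{j,0}$.
- $\mathsf{wrap}(j)$ checks that $s_{j,1},\dots,s_{j,L-1}$ are empty and copies $s_{j,0}$ to each of them.

On proper sets where they are defined, the first two keep $d_j$ positive and lower it by at most one. If $d_j\ge2$, one of them lowers it by exactly one. For even $d_j$, borrow from the lowest occupied slot. For odd $d_j$, shift onto another occupied slot. On proper sets, $\mathsf{wrap}(j)$ is defined exactly when $d_j=1$, and it sets $d_j$ to $B$.

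A *tick* applies $\mathsf{wrap}(0),\dots,\mathsf{wrap}(j-1)$ and then one of $\mathsf{borrow}(j,i)$ and $\mathsf{shift}(j,i)$. There are fewer than $2M$ ticks. A tick that is defined on a proper set yields a proper set and lowers $\mathrm{num}$ by at most one. If $\mathrm{num}(U)>0$, some tick lowers it by exactly one: take the least $j$ with $d_j\ge2$.

Let $U_0=\{s_{j,0}:j\in[m]\}$, and use the grammar

$$S\to\forall x_1\cdots\forall x_{k-1}.\,X,\qquad X\to\eta_{U_0},\qquad X\to P[X\wedge X]\quad(P\text{ a tick}).$$

By induction on $\mathrm{num}(U)$, the nonterminal $X$ covers every proper $U$.

Conversely, every formula of $X$ that covers a proper $U$ has height greater than $\mathrm{num}(U)$ and size at least $2^{\mathrm{num}(U)}$. We use induction on its derivation. The formula $\eta_{U_0}$ covers $U$ only if $\mathrm{num}(U)=0$. If $P[\varphi_1\wedge\varphi_2]$ covers $U$, then both $\varphi_1$ and $\varphi_2$ cover the proper set $P(U)$, and $\mathrm{num}(P(U))\ge\mathrm{num}(U)-1$.

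A separator requires $X$ to cover the set of all slots, whose number is $H-1$. ∎

### 6.4 An Unconditional Time Bound

**Lemma 12.** *Fix an alternating Turing machine. Suppose we are given an input $w$ and a standard sample with $k\ge2$ such that the machine uses at most $M/3$ work bits on $w$. In time $(|w|+M)^{O(1)}$ one can construct a formula grammar that is realizable exactly when $w$ is accepted.*

*Proof.* There are $m\lfloor n^{k-1}/2\rfloor\ge M/3$ disjoint pairs of slots $(s_i^0,s_i^1)$, each within one structure. Represent the tape content $z$ by $U_z=\{s_i^{z_i}\}_i$.

Introduce a nonterminal $X_\sigma$ for each triple $\sigma$ of a state, an input head position, and a work head position $i$. Consider a transition from $\sigma$ that reads the work bit $b$, writes $b'$, and leads to $\sigma'$. Associate with it the tree $X_{\sigma'}$ if $b'=b$, and the tree $\mathsf{swap}(s_i^0,s_i^1)[X_{\sigma'}]$ otherwise. Let $\Omega_{\sigma,b}$ be the set of these trees. For each $b$, add the productions

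$$\begin{aligned}
X_\sigma&\to\mathsf{empty}(s_i^{1-b})[\omega]\quad(\omega\in\Omega_{\sigma,b})&&\text{if $\sigma$ is existential},\\
X_\sigma&\to\mathsf{empty}(s_i^{1-b})\bigl[\textstyle\bigwedge\Omega_{\sigma,b}\bigr]&&\text{if $\sigma$ is universal}.
\end{aligned}$$

The empty conjunction is $\mu_0\vee\neg\mu_0$.

On $U_z$, the test succeeds exactly when $z_i=b$, and the swap performs the write. Induction on derivations in one direction, and on accepting trees in the other, shows that $X_\sigma$ covers $U_z$ exactly when $(\sigma,z)$ is accepting.

The start production is $S\to\forall x_1\cdots\forall x_{k-1}.\,(\neg\eta_{U_{0\cdots0}}\vee X_{\sigma_0})$, where $\sigma_0$ is the initial triple. The time bound follows from Lemma 10 and $N\le M^2$. ∎

**Theorem 13.** *There is an absolute constant $\varepsilon>0$ with the following property. For every deterministic algorithm, and for all but finitely many standard samples with $k\ge2$, there is a formula grammar of size $M^{O(1)}$ on which the algorithm either decides realizability incorrectly or takes time at least $2^{\varepsilon M}$.*

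*Proof.* Let $\mathcal K$ consist of the strings $w=\pi\#u$ such that $\pi$ encodes a deterministic one-tape Turing machine that rejects $w$ within $2^{|w|}$ steps. This language is decidable in time $2^{O(|w|)}$. So an alternating machine accepts it using at most $c|w|$ work bits on nonempty inputs, for an absolute constant $c$.

Given an algorithm, let $\pi$ encode the following one-tape machine. On input $w=\pi'\#u$, it reads from $u$ the kind of a standard sample and its parameters $m,n,k$ in binary, ignoring padding. It builds that sample and the grammar of Lemma 12 for $\mathcal K$ and $w$. It then simulates the algorithm, accepting if the answer is "realizable" and rejecting otherwise.

The parameters take $O(\log M)$ bits. So for every standard sample with large $M$, we can pad its description to a string $w=\pi\#u$ of length $\lfloor M/(3c)\rfloor$. Lemma 12 applies to this string.

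Suppose that the algorithm answers the resulting instance correctly, in time $t$. Then the machine $\pi$ accepts $w$ exactly when $w\in\mathcal K$, that is, exactly when it rejects $w$ within $2^{|w|}$ steps. It therefore cannot halt within $2^{|w|}$ steps. But it halts within $O((t+M)^{c'})$ steps, for an absolute constant $c'$. Hence $t\ge2^{M/(4cc')}$ once $M$ is large enough. Only finitely many standard samples with $k\ge2$ have $M$ below any given bound. ∎

By Theorem 7, replacing $2^{\varepsilon M}$ by $2^{\omega(M)}$ here would prove $\mathrm P\ne\mathrm{PSPACE}$.

### 6.5 Dependence on the Numbers of Variables and Examples

**Theorem 14.** *For formula grammars, realizability is*

1. *PSPACE-complete for $k=1$, with the signature in the input;*
2. *EXPTIME-complete for each fixed $k\ge2$, even for a single digraph;*
3. *EXPTIME-complete for $n=k=2$, with a unary signature in the input;*
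4. *2EXPTIME-complete with $k$ in the input, even for one fixed digraph with two vertices.*

*Proof.* The upper bounds in (2)–(4) follow from Theorem 6. Hardness in (2) and (3) follows from Lemma 12, applied to alternating machines with polynomial space. For (2), use graph samples with $m=1$ and polynomial $n$. For (3), use colored samples with polynomial $m$.

For (1) we have $H=1$, so Theorem 2 gives a polynomial height bound. Depth-first search through goals then uses polynomial space.

For hardness in (1), take a prenex quantified Boolean formula with $v$ variables and a matrix in negation normal form. Use a colored sample with $m=1$ and $2v$ cells $c_{i,b}$, for $i\in[v]$ and $b\in\{0,1\}$. Start with $S\to\forall x_1.\,X_0$, and let $\omega_{i,b}$ be $\theta_{c_{i,b}}\vee X_{i+1}$. Add $X_i\to\omega_{i,0}\wedge\omega_{i,1}$ if variable $i$ is universal, and $X_i\to\omega_{i,0}\mid\omega_{i,1}$ otherwise. Assigning $b$ to variable $i$ thus removes $c_{i,b}$ from the set to be covered. Let $X_v$ evaluate the matrix with the AND and OR productions of Theorem 9, using $\neg\theta_{c_{i,b}}$ for the literal "variable $i$ has value $b$". By downward induction on $i$, the nonterminal $X_i$ covers the remaining cells exactly when the remaining quantified formula is true.

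For hardness in (4), take an alternating machine that uses at most $2^d$ work bits, where $d$ is polynomial in the input length. We need a version of Lemma 12 whose grammar has size polynomial in $d$. Use the digraph on $\{0,1\}$ with edges $(0,0)$ and $(0,1)$, and put $k=d+2$. Since $E(x,x)$ says $x=0$, every propositional condition on the variables can be written with linear overhead.

A slot is now a pair $(a,b)$. The address $a\in\mathbb Z_{2^d}$ is held in $x_1,\dots,x_d$, and the bit $b$ is held in $x_{d+1}$. Represent the tape $z$ with head position $i$ by

$$\{(a,z_{i+a}):a\in\mathbb Z_{2^d}\}.$$

Let $\chi$ be a propositional condition on $x_1,\dots,x_{d+1}$ that does not mention $x_j$. Take (1) for the variable $x_j$, replace $\theta_D$ by $(y\ne x_j)\leftrightarrow\chi$, and replace $\theta_\Delta$ by $x_j=y$. This gives an instruction $\mathsf{flip}(j,\chi)$, with $O(|\chi|+1)$ symbols, that flips $x_j$ in exactly the slots satisfying $\chi$. The tape operations are as follows.

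- To check that the scanned bit is $b$, use $\neg(a=0\wedge x_{d+1}=1-b)\wedge[\cdot]$.
- To change the scanned bit, use $\mathsf{flip}(d+1,\ a=0)$.
- To move the head left, increment every address. From the most to the least significant bit, flip that bit if all less significant bits are $1$.
- To move the head right, apply the same flips in reverse order.

Each operation has $O(d^2)$ symbols. Use them in the productions of Lemma 12, with nonterminals that record only the state and the input head position. The start production is $S\to\forall x_1\cdots\forall x_{d+1}.\,(\neg E(x_{d+1},x_{d+1})\vee X_{\sigma_0})$. The same induction proves correctness, and the reduction takes polynomial time. ∎

Part (4) settles the question of [16, §8.2] about $k$: a doubly exponential dependence is necessary.

The question about $m$ asks for a running time that is a polynomial times an arbitrary function $F(n,k)$. If the signature is part of the input, part (3) excludes this, since $\mathrm P\ne\mathrm{EXPTIME}$.

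If the signature is fixed, such a bound holds for an uninteresting reason: after duplicate examples are removed, $m$ is bounded by a function of $n$. For digraphs this gives $F(n,2)=2^{2^{O(n^2)}}$, and no substantially smaller function works. Indeed, apply Theorem 13 to graph samples with $k=2$ and $m=2^{n(n-1)/2}$. For all large $n$ it gives

$$F(n,2)\ \ge\ 2^{\varepsilon mn}/(mn)^{O(1)}\ \ge\ 2^{2^{n(n-1)/2}}.$$

## 7 Further Results and Discussion

### 7.1 Grammars That Generate Terms

In the full logic of [16], nonterminals may generate terms built from variables, constants, function symbols, and $\mathsf{ite}(\varphi,t,t')$. The last term has the value of $t$ where $\varphi$ holds, and the value of $t'$ elsewhere.

**Theorem 15.** *For grammars that may generate terms, over signatures of bounded arity, realizability and synthesis can be solved in time $2^{O(N\log n)}\,\mathrm{poly}$.*

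*Conversely, there is an absolute $\varepsilon>0$ such that every correct deterministic algorithm needs worst-case time $2^{\varepsilon N\log n}$ on all but finitely many standard samples with $n\ge3$, expanded by three constants, two binary functions, and one unary relation. Grammars of size $N^{O(1)}$ suffice.*

*Proof.* For the upper bound, split productions and restrict to sentences as in §5.1. A term has at most $n^N$ possible tables of values on the cells, and a formula has at most $2^N$. For each nonterminal, compute the tables it generates by applying productions to all tuples of known tables until nothing changes. Keep one derivation for each. Bounded arity gives the stated time.

For the lower bound, call the elements $0,\dots,n-2$ *live* and identify them with $\mathbb Z_{n-1}$. Add constants $0,1,2$, a predicate $\mathsf{Zero}$ for the element $0$, and functions with

$$f(a,0)=a,\qquad f(a,1)=a+1\bmod(n-1),\qquad f(0,2)=0,\qquad f'(a,a)=a$$

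for live $a$. All other function values are $n-1$.

A term *realizes* $u\in\mathbb Z_{n-1}^C$ if its value at each cell $c$ is $u_c$. The definitions give three facts.

- $f(t,\mathsf{ite}(\theta_c,1,0))$ realizes $u$ exactly when $t$ realizes the result of decrementing $u_c$.
- $f(t,\mathsf{ite}(\theta_c,2,0))$ realizes $u$ exactly when $u_c=0$ and $t$ realizes $u$.
- $f'(t,t')$ realizes $u$ exactly when both $t$ and $t'$ do.

The nonterminal with productions $Y\to0$ and $Y\to f(Y,\mathsf{ite}(\theta_c,1,0))$, for $c\in C$, generates a term realizing any given $u$.

For live $a,a'$, compose $a$ decrements at $c$, a zero test at $c$, and $n-1-a'$ further decrements. This context checks $u_c=a$ and replaces that value by $a'$. Each cell can therefore store a block of $\lfloor\log(n-1)\rfloor\ge\frac12\log n$ tape bits.

Repeat the construction of Lemma 12, with productions for each possible content of the scanned block. Use the new contexts for tests and writes, $f'$ for conjunction, and $Y$ for the empty conjunction. Start with $S\to\forall x_1\cdots\forall x_k.\,\mathsf{Zero}(X_{\sigma_0})$. By the same induction, a term of $X_\sigma$ realizes the code of $z$ exactly when $(\sigma,z)$ is accepting.

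This simulates machines with up to $\frac12N\log n$ work bits, and the construction takes time $(|w|+N)^{O(1)}$. The diagonalization of Theorem 13, with $|w|=\lfloor N\log n/(2c)\rfloor$, finishes the proof. ∎

### 7.2 Discussion

Some gaps remain. For small $n$, the base in Theorem 6 exceeds $2$; at $n=2$ our bounds for synthesis are $2^N/(N+1)$ and $3^N\,\mathrm{poly}$. The algorithm is polynomial in $|G|$, whereas that of [16] is linear, and it need not return a smallest separator. Our lower bounds choose the grammar together with the sample, so particular fixed grammars may be much easier. We have not treated logics with recursive definitions. There a defined $k$-ary relation can be used many times, and the counting in Theorem 2 does not apply.

## 8 Related Work

*Learning with Grammars.* The closest work is [16], which introduced the problem, proved it decidable, and posed the two questions answered in §6.5. Krogmeier and Madhusudan later extended decidability to a broad class of languages [17]. Bordais and Neider [7] bound the DAG size of separators by the number of semantic values and derive an enumeration algorithm. In our setting that argument gives $2^N\,\mathrm{poly}$ subformulas, which Theorem 8 shows to be tight up to polynomial factors. Corazza et al. [10] transfer complexity bounds from evaluation to learning when a unary size bound is part of the input. Our problem has no such bound.

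*Description Logics.* Funk et al. [12] proved that separability by $\mathcal{EL}$ concepts is EXPTIME-complete, and Funk [11] showed that producing a concept can take doubly exponential time. These concepts are two-variable formulas, so we regard EXPTIME-hardness at $k=2$, taken alone, as essentially known. Our contribution to the lower bounds is their dependence on $m$, $n$, and $k$.

*Games and Quantifier Depth.* The goals and steps of §5.1 are a grammar-restricted form of the formula size games of Adler and Immerman [1] and of Hella and Väänänen [14]. The fact that a quantified subformula has at most $k-1$ free variables also underlies the classical $n^{k-1}$-type bounds on quantifier depth without a grammar; see [5]. Vinall-Smeeth [19] studies the number of quantifiers needed to separate two structures with $k$ variables, again without a grammar.

*Algorithmic and Lower Bound Techniques.* Fast subset convolution is due to Björklund, Husfeldt, Kaski, and Koivisto [6]. Appendix A follows the approach of Alon and Naor [3], with a hash family of the kind constructed in [2]. Swernofsky and Wehar [18] obtained unconditional time bounds for intersections of tree automata by simulating alternating machines. Diagonalization that succeeds at almost every input size is also standard; see [13]. Theorem 15 is a quantitative relative of EXPTIME-hardness results for term generation in finite algebras [4].

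## 9 Conclusion

For formula grammars, learning in $\mathsf{FO}(k)$ has two different exponential costs. Quantifiers carry $mn^{k-1}$ bits. This determines the height of separators, bounds the space needed for realizability, and yields an unconditional time lower bound. Boolean connectives act on $mn^k$ bits, but only for polynomially many consecutive steps. They determine the DAG size of separators and, under SETH, the best base for deciding realizability. Treating the two costs separately gives an algorithm whose synthesis time is optimal up to polynomial factors when $mn^{k-1}\le2^{n/2}$.

## Appendix A: Details for Convolution (§5.4)

We use the following result of [6]. Let $f,f'$ be integer functions on the subsets of $[w]$, with values of $O(w)$ bits. Then the sums $\sum_{a\subseteq V}f(a)f'(V\setminus a)$, for all $V\subseteq[w]$, can be computed in total time $2^w(w+1)^{O(1)}$.

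*Proof of Lemma 4.* Assume $w\ge1$, since the other case is trivial. For $\mathcal E\subseteq\mathcal F$, put

$$z_V(\mathcal E)=\bigl|\{a\in\mathcal E:a\subseteq V,\ V\setminus a\in\mathcal F'\}\bigr|.$$

One convolution computes all these counts. A second, in which each $a\in\mathcal E$ is weighted by its binary code, reveals a decomposition of every $V$ with $z_V(\mathcal E)=1$.

Let $\mathcal R$ contain the sets $V$ with $z_V(\mathcal F)>0$ for which no decomposition is known yet. We will find $\mathcal E$ such that $z_V(\mathcal E)=1$ for at least $|\mathcal R|/(32(w+1))$ members of $\mathcal R$. Since $|\mathcal R|\le2^w$, repeating this $O(w^2)$ times finishes the job.

Choose $r\in\{3,\dots,w+3\}$ such that

$$\mathcal R'=\{V\in\mathcal R:2^{r-4}<z_V(\mathcal F)\le2^{r-3}\}$$

has at least $|\mathcal R|/(w+1)$ members. Take a field of size $2^b$ with $wr\le2^b<2wr$, and identify it with $\mathbb F_2^b$ as a vector space. For field elements $\alpha,\beta$ and a bit $\gamma$, define

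$$\xi(a)=\Bigl\langle\beta,\ \sum_{i\in a}\alpha^i\Bigr\rangle+\gamma\ \in\ \mathbb F_2 .$$

There are polynomially many choices of $(\alpha,\beta,\gamma)$. For a uniform choice, each $\xi(a)$ is unbiased. For $a\ne a'$, the two sums agree for at most $w$ values of $\alpha$. For every other $\alpha$, the bits $\xi(a)$ and $\xi(a')$ are independent. Hence

$$\Pr[\xi(a)=\xi(a')=0]\le q,\qquad\text{where }q=\frac{1+1/r}{4}.$$

Define

$$\Phi_t(\mathcal E)=\sum_{V\in\mathcal R'}\Bigl(2^{-t}z_V(\mathcal E)-q^t\,z_V(\mathcal E)\bigl(z_V(\mathcal E)-1\bigr)\Bigr).$$

Passing from $\mathcal E$ to $\mathcal E\cap\xi^{-1}(0)$ halves $z_V$ in expectation. It multiplies $z_V(z_V-1)$, which counts ordered pairs, by at most $q$ in expectation. So some $\xi$ satisfies

$$\Phi_{t-1}\bigl(\mathcal E\cap\xi^{-1}(0)\bigr)\ge\Phi_t(\mathcal E).$$

We find it by trying every choice, with one convolution each. Starting from $\mathcal F$, do this for $t=r,\dots,1$. The resulting family $\mathcal E$ satisfies $\Phi_0(\mathcal E)\ge\Phi_r(\mathcal F)$.

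For $V\in\mathcal R'$, the number $u=2^{-r}z_V(\mathcal F)$ lies in $(1/16,1/8]$. Since $q^r\le3\cdot4^{-r}$, the contribution of $V$ to $\Phi_r(\mathcal F)$ is at least $u-3u^2\ge1/32$. Its contribution to $\Phi_0(\mathcal E)$ is $z_V(\mathcal E)(2-z_V(\mathcal E))$. This equals $1$ if $z_V(\mathcal E)=1$ and is at most $0$ otherwise. Therefore $z_V(\mathcal E)=1$ for at least $|\mathcal R'|/32$ sets $V\in\mathcal R'$, as required. ∎
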